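# A Complete Graphical Criterion for Covariate Selection in Imputation-based Regression Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which covariates may enter the measurement error model (MEM) and the outcome model when regression calibration is used to estimate the effect of a mismeasured exposure. Tang, Spiegelman, Wu and Wang classified four adjustment strategies in eight directed acyclic graphs (DAGs) with one covariate vertex. We give a necessary and sufficient criterion for any two covariate sets in any linear DAG model, allowing unmeasured variables, mediators and several surrogates. It can be checked in linear time. When some surrogate is a descendant of the exposure and the MEM is informative, it reduces to a simple rule. Both sets must be adjustment sets, and the MEM variables must d-separate the exposure from the covariates used only in the outcome model. We also derive the asymptotic variance of every valid estimator, including a term that explains the undercoverage reported by Tang et al. Under normality, and when the direct causes of the outcome and its mediators are measured, an explicit pair of sets is optimal among all valid pairs that remain valid without their outcome-only covariates. Against any other valid pair it loses at most an explicit factor, which is sharp.

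## 1 Introduction

Regression calibration in the form of Carroll, Ruppert and Stefanski (CRS) [1] has two steps. The true exposure is regressed on surrogates and covariates in a validation study. The fitted value then replaces the exposure in an outcome regression in the main study. The two regressions need not use the same covariates, and in applications they often do not.

Tang, Spiegelman, Wu and Wang [2] asked when this is legitimate. For a single pre-treatment covariate vertex in each of eight DAGs, they determined whether it may appear in both models, in neither or in only one, and which valid choice is efficient. They left open the case of a biomarker that mediates the exposure effect, and that of a surrogate that causes the exposure. A companion paper [3] treats the Rosner–Spiegelman–Willett estimator. Boe et al. [4] give practical rules for aligning the two models and show that a mediator in the MEM causes bias.

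The closest general result concerns instrumental variables. If every outcome covariate is also in the MEM, the CRS estimator has the same limit as two-stage least squares. For that estimator, Henckel, Buttenschön and Maathuis [5, Theorem 3.2] give a necessary and sufficient graphical criterion. Their result does not apply once a covariate is used only in the outcome model. The calibration residual can then be correlated with the outcome covariates, which adds a second source of bias.

In this paper we settle validity for arbitrary pairs of sets. The main difficulty is necessity, because the bias involves a product of three projections whose terms might cancel. We vary one error variance at a time and show that the leading pole of the bias is a sum of squares. This forces a rigid relation between the two sets, from which the criterion follows. We then extend the efficiency results of [2] to general DAGs.

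Section 2 defines the estimand, the estimators and the graphical notions. Section 3 states the results, and Section 4 applies them to the DAGs and simulation design of [2]. Section 5 discusses effect modification and other error structures. All proofs are in the supplemental material (SM) below.

## 2 Causal Estimand and Regression Calibration Estimators

### 2.1 Causal Estimand

Let $G$ be a finite DAG whose vertices are random variables, some of which may be unmeasured. The true exposure $X$ is an ancestor of the outcome $Y$. Each vertex satisfies

$$v=\sum_{u\to v}\lambda_{uv}u+\varepsilon_v ,$$

where the errors are independent, with mean zero and variances $\omega_v>0$. Write $\theta=(\lambda,\omega)$.

The weight of a directed path is the product of its edge coefficients. Let $T_{uv}$ be the total weight of the directed paths from $u$ to $v$, with $T_{vv}=1$. The estimand is the total effect $\tau=T_{XY}$, so that $E[Y^x-Y^{x'}]=\tau(x-x')$.

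### 2.2 CRS Estimators with Arbitrary Covariate Sets

Let $M$ and $O$ be sets of vertices that contain neither $X$ nor $Y$. The MEM regresses $X$ on $M$, which includes any surrogates, in a validation sample of size $n_{VS}$. The outcome model regresses $Y$ on the fitted exposure and $O$ in an independent main sample of size $n_{MS}$. Both samples come from the same population, and both fits use least squares. The coefficient of the fitted exposure is $\hat\beta$. Put

$$A=M\setminus O,\qquad B=O\setminus M .$$

We write $\langle x,y\rangle$ for covariance and $\|x\|^2$ for variance. For a set $W$, let $L_W$ be its linear span, $P_W$ the projection onto $L_W$, and $Q_W=I-P_W$. Define

$$\hat X=P_MX,\qquad r=Q_MX,\qquad h=Q_O\hat X,\qquad D=\|h\|^2 .$$

If $D>0$, then $\hat\beta$ converges in probability to $\tau+\Psi/D$, where

$$\Psi=\langle Y-\tau\hat X,\,h\rangle . \tag{1}$$

The pair $(M,O)$ is **valid** if $D>0$ for some $\theta$ and $\Psi=0$ for all $\theta$. Both quantities are rational in $\theta$. For a pair that is not valid, the limit is therefore wrong or undefined for almost every $\theta$.

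### 2.3 Directed Acyclic Graphs and Their Blocks

Every vertex counts as its own ancestor and descendant, and $\mathrm{An}(W)$ is the set of ancestors of $W$. The *causal vertices* are the vertices other than $X$ on directed paths from $X$ to $Y$. Let $G'$ be $G$ without the edges from $X$ to causal vertices. An *adjustment set* contains no descendant of a causal vertex and d-separates $X$ from $Y$ in $G'$ [6].

We need three further notions.

- The set $\mathrm{an}_W(x)$ consists of the vertices having a directed path to $x$ with no vertex in $W$, endpoints included. For a set $B$, $\mathrm{an}_W(B)$ is the union over its elements.
- An edge $u\to c$ is a *$W$-edge* if $u\notin W$ and $c\in \mathrm{An}(W)$. The *$W$-blocks* are the connected components of the graph that has all the vertices of $G$ but only the $W$-edges. A vertex outside $\mathrm{An}(W)$ forms a block by itself.
- An $M$-block is *active* if it lies in $\mathrm{An}(M)$ and contains a vertex of $A$ or a child of one. Let $K$ be the union of the active blocks.

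Informally, $K$ indexes the error terms about which the MEM carries information that the outcome covariates do not.

## 3 Validity and Efficiency of Regression Calibration Estimators

### 3.1 Validity

**Theorem 1.** *The pair $(M,O)$ is valid if and only if the following four conditions hold.*

- **C.1** *No causal vertex is an ancestor of $M\cup O$.*
- **C.2** *No active $M$-block meets both $\mathrm{an}_M(X)$ and $\mathrm{an}_M(B)\cup \mathrm{an}_{M\cup\{X\}}(Y)$.*
- **C.3** *No edge leads from $K\setminus O$ to $(\mathrm{An}(X)\cap \mathrm{An}(O))\setminus K$.*
- **C.4** *The set $S=\mathrm{an}_O(X)\cap K$ is nonempty, and no $O$-block meets both $S$ and $(\mathrm{an}_O(X)\setminus K)\cup \mathrm{an}_{O\cup\{X\}}(Y)$.*

Each set above is found by a graph search, so the criterion takes time linear in the size of $G$. Condition C.2 restricts how the calibration residual relates to the outcome covariates and to the other causes of $Y$. Conditions C.3 and C.4 stop the outcome model from mixing the calibrated part of $X$ with the uncalibrated part or with those causes.

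Under classical-type error some surrogate is a descendant of $X$, and the criterion simplifies.

**Corollary 1.** *Suppose $X\in \mathrm{An}(M)$. Then $(M,O)$ is valid if and only if*

- *(a) $M$ and $O$ are both adjustment sets;*
- *(b) $M$ d-separates $X$ from $B$; and*
- *(c) $M\cap O$ does not d-separate $X$ from $A$.*

Condition (c) is automatic when $A$ contains a child of $X$.

### 3.2 Efficiency

For a valid pair, define

$$\zeta=Q_O(Y-\tau\hat X),\qquad g=P_M\zeta-\tau P_Mh .$$

The next result is a two-step expansion of the kind introduced by Murphy and Topel [7].

**Theorem 2.** *Let $(M,O)$ be valid with $D>0$, and let the errors have finite fourth moments. If both sample sizes grow and their ratio has a positive finite limit, then*

$$\hat\beta-\tau=\frac1{n_{MS}D}\sum_{\text{main}}h_i\zeta_i+\frac1{n_{VS}D}\sum_{\text{validation}}r_jg_j+o_p(n_{VS}^{-1/2}).$$

*For normal errors, the asymptotic variance is*

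$$\sigma^2(M,O)=\frac{\|\zeta\|^2}{n_{MS}D}+\frac{\|r\|^2\|g\|^2}{n_{VS}D^2}. \tag{2}$$

Let $\mathcal W$ be the set of variables measured in the main study, excluding $X$ and the descendants of causal vertices. By C.1, every valid pair of such measured variables lies in $\mathcal W$. Define two sets:

- $O^*$ consists of the parents of causal vertices, other than $X$ and the causal vertices themselves. This is the optimal adjustment set of Henckel, Perković and Maathuis [8].
- $M^*$ consists of those $w\in\mathcal W$ that are not d-separated from $X$ by $\mathcal W\setminus\{w\}$.

Starred quantities refer to the pair $(M^*,O^*)$. Only $X$ and $M^*$ have to be recorded in the validation study to use it.

**Theorem 3.** *Assume normal errors and $O^*\subseteq\mathcal W$. Let $(M,O)$ be a valid pair in $\mathcal W$, and take any $\theta$ with $D>0$. Then $(M^*,O^*)$ is valid and $D^*\ge D$. For all sample sizes the following hold.*

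- *(a) If $(M,M\cap O)$ is also valid, then $\sigma^2(M^*,O^*)\le\sigma^2(M,O)$.*
- *(b) If $\tau=0$, then $\sigma^2(M^*,O^*)\le\sigma^2(M,O)$.*
- *(c) In all cases, $\sigma^2(M^*,O^*)\le(\|\hat X^*\|^2/D^*)\,\sigma^2(M,O)$. This factor cannot be reduced in general.*

Part (a) covers every valid pair with $O\subseteq M$, and every pair whose outcome-only covariates serve only to improve precision.

## 4 Examples

### 4.1 The Single-Covariate DAGs

The eight DAGs of [2] contain $X\to Z$ and $X\to Y$, and a covariate $V$ pointing to a subset of $\{X,Z,Y\}$. The surrogate $Z$ lies in $A$. Corollary 1 gives the validity entries of their Table 1 as follows.

- Omitting $V$ from the outcome model violates (a) exactly when $V$ points to both $X$ and $Y$.
- Omitting $V$ from the MEM violates (a) exactly when $V$ points to $Y$ and to at least one of $X$ and $Z$.
- Using $V$ only in the outcome model violates (b) exactly when $V$ points to $X$ or $Z$.

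Every valid pair in these DAGs meets the hypothesis of Theorem 3(a). It is therefore efficient to put $V$ in the MEM exactly when it points to $X$ or $Z$, and in the outcome model exactly when it points to $Y$.

With dependent covariates, a gain appears that these DAGs do not show. The proof of Theorem 3 gives

$$\sigma^2(\mathcal W,O^*)-\sigma^2(M^*,O^*)=\frac{\tau^2\|r^*\|^2\,\|Q_{M^*}h^*\|^2}{n_{VS}D^{*2}} .$$

Consider the DAG with $V_1\to X\to Z$, $X\to Y$ and $V_1\to V_2\to Y$. The difference is positive for almost every $\theta$. Leaving the risk factor $V_2$ out of the MEM is then strictly better than using it in both models.

### 4.2 Comparison with Reported Simulations

The base case tabulated in the supplement of [2] is

$$X=0.4V+\varepsilon_X,\qquad Z=0.5X+0.1V+\varepsilon_Z,\qquad Y=0.5X+0.8V+\varepsilon_Y,$$

with a $V$ term dropped when its arrow is absent. Here $\omega_Z=0.25$, the other error variances are 1, $n_{MS}=4600$ and $n_{VS}=400$.

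**Table 1.** Variance $\times10^3$ from (2), with the empirical variance reported in [2] in parentheses. No new simulation was run.

| $V$ points to | Both models | Neither | MEM only | Outcome only |
|---|---|---|---|---|
| $Y$ | 1.11 (1.14) | 1.39 (1.44) | 4.59 (4.81) | 1.11 (1.14) |
| $Z$, $Y$ | 1.11 (1.14) | biased | 4.59 (4.81) | biased |
| $X$ | 1.11 (1.14) | 0.93 (0.96) | 0.84 (0.87) | biased |

The sandwich formula in [2] corresponds to dropping $P_M\zeta$ from $g$. For the MEM-only estimator in the first two rows, $P_M\zeta=0.8V$, and dropping it gives 1.39 in place of 4.59. A nominal 95% interval based on the smaller value has limiting coverage 0.72. This is close to the coverage of 0.69 reported in [2], which was attributed there to finite samples. The undercoverage thus persists in large samples, and (2) removes it.

## 5 Discussion

### 5.1 Summary of Main Results

Theorem 1 decides validity for every DAG and every pair of covariate sets. Under classical-type error, the variables recorded in both studies must include an adjustment set that contains the surrogate. Further covariates may enter the outcome model alone if it remains an adjustment set and the MEM variables separate them from the exposure.

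The efficiency results need normal errors, and Theorem 3 needs $O^*$ to be measured. The sharpness example for Theorem 3(c) shows that $(M^*,O^*)$ is not always best, and we do not characterize the DAGs in which it is. We also do not treat logistic outcome models or differences between the two study populations; for the latter see [9].

### 5.2 Effect Modification

The rule in Corollary 1 extends beyond linear models. Let the variables follow a nonparametric structural model on $G$ with independent errors, and let $Y$ be the only causal vertex. Suppose

$$Y=\tau(V)X+R,$$

where $R$ is a function of $\varepsilon_Y$ and the parents of $Y$ other than $X$. The set $V$ consists of some of those parents and lies in $M\cap O$. Assume that $\tau(\cdot)$ is bounded and that $X$ and $R$ are square integrable.

**Proposition 1.** *Let $h=E[X\mid M]-E\{E[X\mid M]\mid O\}$. Conditions (a) and (b) of Corollary 1 imply*

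$$E[Yh\mid V]=\tau(V)\,E[h^2\mid V].$$

*If $X\in \mathrm{An}(M)$ and (c) holds, they are also necessary for this identity to hold in all such models.*

### 5.3 Other Measurement Error Structures

Figure 3 of [2] shows a biomarker that is a mediator, or a descendant of one. Such a biomarker violates C.1 whenever it is used. No choice of further covariates then makes the CRS estimator valid for the total effect, which answers the question raised there within linear models.

The same figure shows an ambient measurement $Z\to X$, with $V$ pointing to $Z$, $X$ and $Y$. Adjusting for $V$ in both models is valid. Omitting it from the MEM violates C.2, and using it only in the MEM violates C.4.

Corollary 1 does not extend to such Berkson-type structures. In the DAG $Z\to X\leftarrow V\to Y$ with $X\to Y$, the pair $(\{Z\},\{V\})$ satisfies Theorem 1 although a confounder is missing from the MEM. In the DAG $Z\to V\to X\to Y$ with $Z\to X$, the same pair fails C.3 and no other condition.

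---

# Supplemental Material

## S1 Validity of CRS Estimators

### S1.1 Set-up

A rational function of $\theta$ with rational coefficients vanishes identically if and only if it vanishes for all $\omega$ at one $\lambda$ whose entries are algebraically independent over $\mathbb Q$. Throughout S1 we fix such a $\lambda$. Then $\tau\ne0$, and distinct monomials in $\lambda$ cannot cancel.

We write $f\equiv0$ if $f$ vanishes for all $\omega$. Otherwise the rational function $f$ is nonzero for almost every $\omega$. Hence a product is $\equiv0$ only if one of its factors is.

Identify $x=\sum_vx_v\varepsilon_v$ with the vector $(x_v)$, so that $\langle x,y\rangle=\sum_v\omega_vx_vy_v$. A vertex $x$ has coordinates $T_{vx}$, and the spaces $L_W$ do not depend on $\omega$. For a set $I$, let $x_I$ be $x$ with the coordinates outside $I$ set to zero. An edge *crosses* $I$ if exactly one of its ends lies in $I$.

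When $x$ is expanded in the variables rather than the errors, the coefficient of $u$ is

$$(\nabla x)_u=x_u-\sum_{u\to c}\lambda_{uc}x_c .$$

Thus $x\in L_W$ if and only if $\nabla x$ vanishes outside $W$. For a vertex $x$,

$$(\nabla x_I)_u=\mathbf 1\{u=x\in I\}+\sum_{u\to c}\big(\mathbf 1_I(u)-\mathbf 1_I(c)\big)\lambda_{uc}T_{cx}. \tag{A1}$$

Distinct paths contribute distinct monomials to (A1), which proves the following rule.

**Cut rule.** *For a vertex $x$, we have $x_I\in L_W$ if and only if $x\notin I\setminus W$ and every edge that crosses $I$ with head in $\mathrm{An}(x)$ has its tail in $W$.*

### S1.2 Projections and Blocks

The first lemma is a form of the Sherman–Morrison update.

**Lemma 1.** *Fix $v$ and $\omega$, and put $e=\varepsilon_v/\omega_v$ and $\kappa_W=\|P_We\|^2$. If $\omega_v$ is replaced by $\omega_v+t>0$, then for fixed vectors $x,y$ the quantities $P_Wx$ and $\langle y,Q_Wx\rangle$ become*

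$$P_Wx+\frac{t\,(Q_Wx)_v}{1+t\kappa_W}P_We\qquad\text{and}\qquad \langle y,Q_Wx\rangle+\frac{t\,(Q_Wy)_v(Q_Wx)_v}{1+t\kappa_W}.$$

*Proof.* We have $\langle e,x\rangle=x_v$, so $(P_We)_v=\kappa_W$. Put $s=t(Q_Wx)_v/(1+t\kappa_W)$ and $z=Q_Wx-sP_We$. Then $tz_v=s$.

The new inner product of $z$ with any $\ell\in L_W$ is $-s\ell_v+tz_v\ell_v=0$. So $z$ is the new residual of $x$. The new value of $\langle y,Q_Wx\rangle$ is the new inner product of $Q_Wy$ and $z$, which equals $\langle Q_Wy,Q_Wx\rangle+s(Q_Wy)_v$. ∎

**Lemma 2.** *Let $C$ be a $W$-block.*

- *(a) Restriction to $C$ maps $L_W$ into itself and commutes with $P_W$ and $Q_W$.*
- *(b) Let $x$ be a vertex and $I\subseteq C$. Suppose no $W$-edge with head in $\mathrm{An}(x)$ crosses $I$, as is the case for $I=C$. Then $x_I\notin L_W$ if and only if $I$ meets $\mathrm{an}_W(x)$.*
- *(c) If $x$ is a vector not depending on $\omega$ and $x_C\notin L_W$, then $(Q_Wx)_v\not\equiv0$ for every $v\in C$.*

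*Proof.* (a) The space $L_W$ is defined by two kinds of equations. First, $x_u=0$ for $u\notin \mathrm{An}(W)$. Second, $x_u=\sum\lambda_{uc}x_c$ for $u\in \mathrm{An}(W)\setminus W$, where the sum is over $W$-edges. Each equation involves a single block, and vectors supported on different blocks are orthogonal.

(b) Suppose first that $I=\{c\}$ lies outside $\mathrm{An}(W)$. Then $x_I\notin L_W$ means $T_{cx}\neq0$, and every directed path from $c$ avoids $W$.

Now let $I\subseteq \mathrm{An}(W)$. By the cut rule and the hypothesis, $x_I\notin L_W$ if and only if $x\in I\setminus W$ or some edge leads from $I\setminus W$ to $\mathrm{An}(x)\setminus \mathrm{An}(W)$. Either alternative gives a path from $I$ to $x$ avoiding $W$. Conversely, such a path uses $W$-edges while it stays in $\mathrm{An}(W)$. It therefore stays in $I$ until it ends or leaves $\mathrm{An}(W)$.

(c) Let $I=\{v\in C:(Q_Wx)_v\not\equiv0\}$. This set is nonempty by (a). Suppose $I\ne C$. Lemma 1 gives

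$$\frac{\partial (Q_Wx)_v}{\partial\omega_u}=-\frac{(Q_Wx)_u\,(P_W\varepsilon_u)_v}{\omega_u}.$$

Hence $(P_W\varepsilon_u)_v\equiv0$ for $u\in I$ and $v\in C\setminus I$. Since $P_W$ is self-adjoint and respects blocks, it commutes with restriction to $I$. Thus $w_I\in L_W$ for every $w\in W$.

But $C$ is connected, so some $W$-edge crosses $I$. Its head is an ancestor of some $w\in W$, and the cut rule gives $w_I\notin L_W$. This is a contradiction. ∎

**Lemma 3.** *An $M$-block $C$ is active if and only if some vector of $L_M$ supported on $C$ lies outside $L_O$. Every edge entering $K$ has its tail in $M\cap O$. Moreover, $\mathrm{An}(M)\setminus K\subseteq \mathrm{An}(O)$.*

*Proof.* The vectors of $L_M$ supported on $C$ are spanned by the $m_C$ with $m\in M$. These vanish if $C$ lies outside $\mathrm{An}(M)$.

Otherwise, by the cut rule, they all lie in $L_O$ if and only if $C\cap A=\emptyset$ and every edge crossing $C$ with head in $\mathrm{An}(M)$ has its tail in $O$. Such an edge is not an $M$-edge, so its tail is in $M$. The condition therefore fails exactly when $C$ contains a vertex of $A$ or a child of one.

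An edge entering $K$ has its tail in $M$ for the same reason. That tail is not in $A$, because $A\subseteq K$.

Finally, let $u\in \mathrm{An}(M)\setminus K$. The first vertex of $M$ on a directed path from $u$ lies in the block of $u$. It is therefore outside $A$, and so belongs to $O$. ∎

### S1.3 The Leading Pole of the Bias

Call an active block $C$ *noisy* if $X_C\notin L_M$. By Lemma 2(b), this means that $C$ meets $\mathrm{an}_M(X)$. Consider the condition

$$o_C\in L_M\quad\text{for every noisy block } C\text{ and every }o\in O. \tag{A2}$$

**Lemma 4.** *If $\Psi\equiv0$, then (A2) holds.*

*Proof.* Let $C$ be noisy. The vectors $P_M\varepsilon_v$ with $v\in C$ span the part of $L_M$ supported on $C$. By Lemma 3 we can therefore choose $v\in C$ with $Q_OP_M\varepsilon_v\not\equiv0$.

With $e$ as in Lemma 1, put

$$p=P_Me,\qquad q=Q_Me,\qquad d=\|Q_Op\|^2,\qquad \mu=\langle p,P_Oq\rangle .$$

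Since $e=p+q$ and $p\perp q$,

$$(Q_Op)_v=d-\mu,\qquad \kappa_M-\kappa_O=d-2\mu-\|P_Oq\|^2. \tag{A3}$$

By Lemma 2(c), almost every $\omega$ has both $d>0$ and $r_v\neq0$. Fix such an $\omega$, and note that $\kappa_M\ge d>0$. Replace $\omega_v$ by $\omega_v+t$. By Lemma 1, $\Psi$ becomes

$$a_t(Y-\tau\hat X,\hat X)+s\,a_t(Y-2\tau\hat X,p)-\tau s^2a_t(p,p),$$

where

$$s=\frac{t\,r_v}{1+t\kappa_M},\qquad a_t(x,y)=\langle x,Q_Oy\rangle+\frac{t\,(Q_Ox)_v(Q_Oy)_v}{1+t\kappa_O}.$$

This rational function of $t$ vanishes on an interval, so it vanishes identically. The function $s$ has a simple pole at $t_0=-1/\kappa_M$. There are two cases.

- If $\kappa_O\ne\kappa_M$, then $a_t$ is regular at $t_0$. The double pole must vanish, so $0=a_{t_0}(p,p)=d-(Q_Op)_v^2/(\kappa_M-\kappa_O)$.
- If $\kappa_O=\kappa_M$, only the last term can have a triple pole. It must vanish, so $(Q_Op)_v=0$.

In both cases, (A3) gives

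$$0=(Q_Op)_v^2-(\kappa_M-\kappa_O)\,d=\mu^2+d\,\|P_Oq\|^2 .$$

Hence $P_Oq=0$ for almost every $\omega$. For $o\in O$ this says that $(Q_Mo)_v=\langle o,q\rangle\equiv0$. Lemma 2(c) now gives $o_C\in L_M$. ∎

Let $N$ be the complement of $K$, and put $\xi=Y-\tau X_K$.

**Lemma 5.** *Assume (A2). Then $Q_MX_K\perp L_O$, and*

$$h=Q_OX_K-Q_MX_K,\qquad D=\langle X_K,h\rangle,\qquad \Psi=\langle\xi,h\rangle .$$

*For a vector $y$ not depending on $\omega$, we have $\langle y,h\rangle\equiv0$ if and only if*

- *(i) $y_C\in L_M$ for every noisy block $C$; and*
- *(ii) $y_C\in L_O$ or $X_{K\cap C}\in L_O$, for every $O$-block $C$.*

*In that case $\langle y,Q_MX_K\rangle\equiv\langle y,Q_OX_K\rangle\equiv0$. Finally, $D\not\equiv0$ if and only if $X_K\notin L_O$.*

*Proof.* The vector $r_K=Q_MX_K$ is supported on the noisy blocks. On such a block, $\langle r_C,o\rangle=\langle r_C,o_C\rangle=0$ by (A2). So $r_K\perp L_O$.

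We have $\hat X=X_K-r_K+P_MX_N$, and $P_MX_N\in L_O$ by Lemma 3. Hence $h=Q_OX_K-r_K$. It follows that $\langle r_K,h\rangle=\langle r_K,X_K\rangle-\|r_K\|^2=0$. This gives the formulas for $D$ and $\Psi$.

If (i) and (ii) hold, then $\langle y,Q_MX_K\rangle$ and $\langle y,Q_OX_K\rangle$ vanish block by block.

Conversely, suppose these two quantities agree for all $\omega$. Let $C$ be noisy, and choose $v\in C$ as in the proof of Lemma 4. By (A2), $P_Oq=0$. So (A3) gives $\kappa_M-\kappa_O=d>0$ for almost every $\omega$. Lemma 1 gives the identity

$$\frac{t\,(Q_Oy)_v(Q_OX_K)_v}{1+t\kappa_O}=\frac{t\,(Q_My)_v\,r_v}{1+t\kappa_M}$$

in $t$. Since $\kappa_M\neq\kappa_O$, both numerators vanish. Lemma 2(c) then yields (i).

Consequently $\langle y,Q_MX_K\rangle\equiv0$, and so $\langle y,Q_OX_K\rangle\equiv0$. Lemma 1 now gives $(Q_Oy)_v(Q_OX_K)_v\equiv0$ for every $v$, and Lemma 2(c) yields (ii).

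For the last claim, take $y=X_K$. If $D\equiv0$, then (ii) gives $X_K\in L_O$. If $X_K\in L_O$, then $\|r_K\|^2=\langle r_K,X_K\rangle=0$, so $h=0$. ∎

### S1.4 Proof of Theorem 1

By Lemmas 4 and 5, the pair is valid if and only if

$$\text{(A2) holds,}\qquad \text{(i) and (ii) hold for } y=\xi,\qquad\text{and}\qquad X_K\notin L_O. \tag{A4}$$

Put $R=Y-\tau X$. Then $R_u$ is the total weight of the directed paths from $u$ to $Y$ that avoid $X$. In particular $R_X=0$. Also $\xi=R+\tau X_N$.

**Step 1: (A4) implies C.3.** Suppose an edge $u\to c$ violates C.3. It is an $O$-edge, so $u$ and $c$ lie in one $O$-block $C$. The edge crosses both $C\cap K$ and $C\cap N$. By (A1), both $(\nabla X_{C\cap K})_u$ and $(\nabla X_{C\cap N})_u$ are nonzero.

Since $c\in\mathrm{An}(X)$, we have $u\ne X$. Thus $(\nabla R_C)_u$ involves no edge out of $X$, whereas every monomial of $\tau$ does. Hence $(\nabla\xi_C)_u\ne0$. As $u\notin O$, this contradicts (ii).

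**Step 2: consequences of C.3.** By C.3 and Lemma 3, no $O$-edge with head in $\mathrm{An}(X)$ crosses $K$. For each $O$-block $C$, Lemma 2(b) therefore gives

$$X_{C\cap K}\notin L_O\iff C\text{ meets }S,$$

$$X_{C\cap N}\notin L_O\iff C\text{ meets }\mathrm{an}_O(X)\setminus K.$$

In particular, $X_K\notin L_O$ if and only if $S\neq\emptyset$.

**Step 3: (A4) implies C.1.** We first show that

$$X\in \mathrm{An}(M\cup O)\ \Longrightarrow\ X\in K. \tag{A5}$$

If not, Lemma 3 gives $X\in \mathrm{An}(O)$. By Steps 1 and 2, some directed path from $K$ to $X$ avoids $O$. It must leave $K$, and the edge by which it leaves violates C.3.

Now suppose C.1 fails. Then $X$ has a causal child in $\mathrm{An}(W)$, for $W=M$ or $W=O$, and $X\in K$ by (A5). The $W$-block $C$ of $X$ contains that child. Since $R_X=0$ and $X\in K$,

$$(\nabla X_{C\cap K})_X=1,\qquad (\nabla\xi_C)_X=-\sum_{X\to c,\ c\in C}\lambda_{Xc}R_c\ne0 .$$

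So neither $X_{C\cap K}$ nor $\xi_C$ lies in $L_W$. This contradicts (i) if $W=M$, and (ii) if $W=O$.

**Step 4: consequences of C.1.** Under C.1, passing to the model on $G'$ with the remaining coefficients changes neither $X$, nor the variables in $M\cup O$, nor the blocks. The variable $Y$ of that model is $R$. Lemma 2(b), applied in $G'$ with $W=M$ or $W=O$, gives for each $W$-block $C$

$$R_C\notin L_W\iff C\text{ meets }\mathrm{an}_{W\cup\{X\}}(Y).$$

On an active $M$-block, $\xi_C=R_C$. Together with Lemma 2(b) for the vertices of $O$, this shows that (A2) and (i) are jointly equivalent to C.2.

Let $\nabla'$ be the operator $\nabla$ of $G'$. Neither $\nabla'R_C$ nor $\nabla'X_{C\cap N}$ involves a deleted edge, whereas every monomial of $\tau$ does. Hence $\xi_C\in L_O$ if and only if both $R_C$ and $X_{C\cap N}$ lie in $L_O$. Given C.3, Step 2 now shows that (ii) and $X_K\notin L_O$ are jointly equivalent to C.4.

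**Conclusion.** Steps 1 and 3 show that (A4) implies C.3 and C.1. Steps 2 and 4 show that, under those two conditions, (A4) is equivalent to C.2 and C.4. ∎

### S1.5 Proof of Corollary 1

We use the following standard fact [10]. In a linear DAG model, the partial covariance of two variables given $W$ vanishes for all parameter values if and only if $W$ d-separates them.

We have $h=0$ exactly when the coefficients of $A$ in $\hat X$ vanish. So $D\not\equiv0$ is equivalent to (c).

Suppose (a) and (b) hold. By (b), $r\perp L_O$. Hence $h=Q_OX-Q_MX$ and $\langle r,h\rangle=0$. It follows that

$$\Psi=\langle R,Q_OX\rangle-\langle R,Q_MX\rangle .$$

Both terms are partial covariances of $X$ and $Y$ in the model on $G'$, and they vanish by (a).

Conversely, let the pair be valid. Then $X\in K$ by (A5). Consider an edge that crosses $K$ with head in $\mathrm{An}(X)\subseteq \mathrm{An}(M)$.

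- If it enters $K$, its tail is in $M\cap O$ by Lemma 3.
- If it leaves $K$, its tail is in $M$, because it is not an $M$-edge. Its head is in $\mathrm{An}(O)$ by Lemma 3, so C.3 puts its tail in $O$.

The cut rule gives $X_N\in L_{M\cap O}$. Thus $r=Q_MX_K$, which is orthogonal to $L_O$ by Lemma 5. This is (b). For $W=M$ and $W=O$, Lemma 5 also gives $\langle R,Q_WX\rangle=\langle\xi,Q_WX_K\rangle\equiv0$. Together with C.1, this is (a). ∎

## S2 Efficiency of CRS Estimators

In this section $\theta$ is again arbitrary.

### S2.1 Proof of Theorem 2

For a vector $\alpha$ of MEM coefficients, put $x_\alpha=\alpha^{\mathsf T}M$. The estimator is the function $\langle Y,Q_Ox_\alpha\rangle/\|Q_Ox_\alpha\|^2$, evaluated at $\hat\alpha$ and the main-study sample covariance matrix. This function is smooth near the true values, because $D>0$.

With $\alpha$ held at its true value, it is a least squares coefficient. Its linear term is the main-study average of $h\zeta/D$.

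With the covariance matrix held at its true value, its derivative as $\hat X$ moves in a direction $\delta\in L_M$ is

$$\frac{\langle Y,Q_O\delta\rangle-2\tau\langle h,\delta\rangle}{D}=\frac{\langle\zeta-\tau h,\delta\rangle}{D}=\frac{\langle g,\delta\rangle}{D}.$$

For $\delta=x_{\hat\alpha}-\hat X$, the normal equations of the MEM give

$$\langle g,\delta\rangle=n_{VS}^{-1}\sum_j r_jg_j+o_p(n_{VS}^{-1/2}).$$

The delta method yields the expansion. Finally, $\langle h,\zeta\rangle=\Psi=0$ and $\langle r,g\rangle=0$. Under normality each of these two pairs of variables is independent, which gives (2). ∎

### S2.2 Proof of Theorem 3

Substituting the structural equations of the causal vertices gives

$$Y=\tau X+\sum_{o\in O^*}\gamma_oo+\eta .$$

Here $\eta$ is a combination of the errors of causal vertices, so it is orthogonal to $X$ and to $L_{\mathcal W}$.

**The starred pair.** The coefficient of any $w\notin M^*$ in $P_{\mathcal W}X$ vanishes, so $\hat X^*=P_{\mathcal W}X$. Therefore $\zeta^*=\tau r^*+\eta=Q_{\mathcal W}Y$. This gives $\Psi^*=0$ and $g^*=-\tau P_{M^*}h^*$. When $D^*>0$,

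$$\sigma^2(M^*,O^*)\le\frac{\|\zeta^*\|^2}{n_{MS}D^*}+\frac{\tau^2\|r^*\|^2}{n_{VS}D^*}. \tag{B1}$$

The same computation for $(\mathcal W,O^*)$ has $g=-\tau h^*$ and gives equality in (B1). This proves the formula in Section 4.1.

**The competing pair.** Validity of $(M,O)$ gives

$$0=\Psi=\tau\langle r,h\rangle+\sum_{o\in O^*}\gamma_o\langle o,h\rangle .$$

The inner products do not depend on the coefficients of edges into causal vertices. Choose a directed path that starts at $X$ or at a given $o\in O^*$ and continues through causal vertices to $Y$. Set those coefficients to 1 along this path and to 0 elsewhere. This shows that $\langle r,h\rangle=0$ and that $h\perp L_{O^*}$.

Since $h\in L_{\mathcal W}$, it follows that

$$\langle h,h^*\rangle=\langle h,\hat X^*\rangle=\langle h,X\rangle=D .$$

The Cauchy–Schwarz inequality gives $D\le D^*$. In particular, $(M^*,O^*)$ is valid.

Both $Y-\zeta$ and $X-r$ lie in $L_{\mathcal W}$, so $\|\zeta\|\ge\|\zeta^*\|$ and $\|r\|\ge\|r^*\|$. The first term of (2) is thus at least the first term of (B1). This proves (b).

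Next put $x=Q_{M\cap O}\hat X\in L_M$. We have $\zeta\perp L_O$ and $\langle\zeta,\hat X\rangle=\Psi=0$, so $\langle x,\zeta\rangle=0$. Also $\langle x,h\rangle=D$. Hence $\langle x,g\rangle=-\tau D$, and

$$\frac{\|r\|^2\|g\|^2}{n_{VS}D^2}\ge\frac{\tau^2\|r^*\|^2}{n_{VS}\|x\|^2}. \tag{B2}$$

If $(M,M\cap O)$ is valid, then $\|x\|^2$ is its value of $D$, so $\|x\|^2\le D^*$. Comparing (B1) and (B2) proves (a). In all cases $\|x\|\le\|\hat X\|\le\|\hat X^*\|$, which proves the inequality in (c).

**Sharpness.** Take the DAG with $Z_1\to X\to Y$, $Z_1\to V\to Y$ and $X\to Z_2\leftarrow V$, and let $\mathcal W=\{Z_1,Z_2,V\}$. Then $M^*=\mathcal W$ and $O^*=\{V\}$. The pair $(\{Z_1\},\{V\})$ is valid by Theorem 1.

Choose $\lambda_{XZ_2}=0$, $\lambda_{Z_1X}\neq0$ and $\tau\neq0$. The two pairs then have the same $\hat X$, $r$, $h$ and $\zeta$, but

$$g^*=-\tau h,\qquad g=-\tau D\hat X/\|\hat X\|^2 .$$

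As $n_{MS}/n_{VS}\to\infty$, the ratio $\sigma^2(M^*,O^*)/\sigma^2(M,O)$ tends to $\|\hat X^*\|^2/D^*$. Varying $\lambda_{Z_1V}$ makes this factor take any value in $[1,\infty)$. ∎

## S3 Effect Modification

*Proof of Proposition 1.* By (b), $E[X\mid M]=E[X\mid M,O]$. Hence

$$h=(X-E[X\mid O])-(X-E[X\mid M]).$$

The variable $R$ plays the role of $Y$ in $G'$. By (a), it is therefore independent of $X$ given $O$, and also given $M$. Since $V\subseteq M\cap O$, this gives $E[Rh\mid V]=0$.

The variable $h$ is a function of $(M,O)$ with $E[h\mid O]=0$. Thus

$$E[Xh\mid V]=E\{E[X\mid M]\,h\mid V\}=E[h^2\mid V],$$

which proves the identity.

For necessity, restrict to normal linear models, where conditional means are linear projections. Averaging the identity over $V$ gives $\Psi=0$ for all $\theta$. With (c) the pair is valid, so Corollary 1 gives (a) and (b). ∎

## References

1. Carroll RJ, Ruppert D, Stefanski LA, Crainiceanu CM. *Measurement Error in Nonlinear Models: A Modern Perspective.* 2nd ed. Chapman & Hall; 2006.
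2. Tang W, Spiegelman D, Wu Y, Wang M. Causal covariate selection for the imputation-based regression calibration method for exposure measurement error bias correction. arXiv:2312.07829; 2023.
3. Tang W, Spiegelman D, Liao X, Wang M. Causal selection of covariates in regression calibration for mismeasured continuous exposure. *Epidemiology*; 2024. arXiv:2212.00795.
4. Boe LA, Shaw PA, Midthune D, et al. Issues in implementing regression calibration analyses. *Am J Epidemiol*; 2023. arXiv:2209.12304.
5. Henckel L, Buttenschön M, Maathuis MH. Graphical tools for selecting conditional instrumental sets. *Biometrika*; 2024. arXiv:2208.03697.
6. Shpitser I, VanderWeele T, Robins JM. On the validity of covariate adjustment for estimating causal effects. *Proceedings of UAI*; 2010.
7. Murphy KM, Topel RH. Estimation and inference in two-step econometric models. *J Bus Econ Stat*; 1985.
8. Henckel L, Perković E, Maathuis MH. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J R Stat Soc B*; 2022.
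9. Li Z, Spiegelman D, Wang M, Wang Z, Zhou X. Transportability of regression calibration with external validation studies for measurement error correction. arXiv:2601.17961; 2026.
10. Spirtes P, Richardson T, Meek C, Scheines R, Glymour C. Using path diagrams as a structural equation modeling tool. *Sociol Methods Res*; 1998.
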